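# Strong Consistency of the Multivariate Spline Density Estimate in the Uniform Metric on Graded Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spline estimate of a density on the cube $[0,1]^d$ is the function of least Dirichlet integral that has the same cell masses as the sample. We study it on nonrandom partitions into convex cells of uniformly regular shape and arbitrary relative sizes. The cell diameters tend to zero, and the least cell volume is of larger order than $(\ln n)/n$. On an interval, continuity of the density is necessary and sufficient for strong uniform consistency. We show that in the plane the estimate is strongly uniformly consistent for every continuous density with finite Dirichlet integral, in particular for every Lipschitz density. No Hölder condition of order less than one suffices for all such sequences of partitions. In dimension three and higher, the estimate is strongly uniformly consistent on all such sequences if and only if the distribution is uniform.

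**Keywords**

Strong Consistency, Spline Estimate, Histospline, Pycnophylactic Interpolation, Uniform Metric, Graded Partition

## 1. Introduction

Let $\Omega=(0,1)^d$, and let $\mathcal P$ be a partition of $\overline\Omega$ into finitely many convex polytopes, called cells. Common boundary points are assigned in any measurable way. For a cell $A$, let $h_A$ be its diameter, $|A|$ its volume and $\varphi_A$ the mean of a function $\varphi$ over it. Put

$$h=\max_A h_A,\qquad v=\min_A|A|.$$

The partition is *$\gamma$-regular* if each cell contains a ball of radius $h_A/\gamma$. This restricts the shapes of the cells but not their relative sizes.

**Definition.** The *histospline* of a function or measure $\varphi$ is the function $u=H\varphi$ in the Sobolev space $H^1(\Omega)$ such that:

a) $u$ and $\varphi$ have the same mass in every cell;

b) $\int_\Omega|\nabla u|^2$ is least under condition a).

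Let $X_1,\dots,X_n$ be independent with distribution $F$ on $\overline\Omega$, and let $F_n$ be their empirical distribution. Given a partition $\mathcal P_n$ with operator $H_n$, the spline estimate of the density is

$$f_n=H_nF_n.$$

For $d=1$ it is the derivative of the natural cubic spline that interpolates the empirical distribution function. We call a nonrandom sequence $\mathcal P_n$ *admissible* if its members are $\gamma$-regular for some $\gamma$ independent of $n$ and

$$h_n\to0,\qquad \frac{\ln n}{nv_n}\to0. \tag{1}$$

Muminov and Soatov [1] treated $d=1$ with equal cells and finite-difference end conditions. They proved that, under (1), the estimate converges uniformly with probability 1 exactly when $F$ has a continuous density. For kernel estimates this is the theorem of Nadaraya [2] and Schuster [3]. On an interval the cells need not be equal, because derivatives of interpolating cubic splines converge on arbitrary meshes (Sharma and Meir [4]). We ask what remains true in several dimensions, where data are often aggregated over regions of very different sizes.

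Theorem 1 shows that in the plane the bias tends to zero uniformly for every continuous density in $H^1$. Theorem 2 shows that this is sharp in the Hölder scale. Theorem 3 shows that for $d\ge3$ the bias can be made to diverge for every nonconstant continuous density. Theorem 4 bounds the random part in all dimensions. The main Theorem 5 gives the resulting conditions for strong consistency.

Histosplines were introduced by Boneva, Kendall and Stefanov [5]. On general partitions they are the pycnophylactic interpolants of Tobler [6] without the sign constraint. Their variational theory is due to Dyn and Wahba [7]. For cells of comparable size, exponential localization of such minimizers is known from Målqvist and Peterseim [8] and Owhadi [9], and our statements about that case follow routinely from their method. The need for conditions on the averaging sets in kernel histopolation is noted in [10].

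The principal mesh-independent bound in one variable is Shadrin's theorem [11]. Negative multivariate results for other spline operators are given by Shadrin [12] and Oswald [13]. We know of no earlier uniform convergence or divergence theorem for $H$ on arbitrarily graded partitions with $d\ge2$. The contrast between $d=2$ and $d\ge3$ resembles the one for elliptic systems shown by De Giorgi's example [14].

Our divergence examples use a large fixed $\gamma$ and neighbouring cells of very different sizes. We do not decide whether divergence can occur on partitions into cubes. In the plane we find the exact Hölder threshold, but not the exact class of densities.

## 2. Auxiliary Results

Partitions are $\gamma$-regular. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $\gamma$.

On each cell we have the Poincaré inequality $\|w-w_A\|_{L^2(A)}\le h_A\|\nabla w\|_{L^2(A)}$. Choose smooth functions $b_A$, supported inside $A$, with mean 1 on $A$ and $|\nabla^jb_A|\le Ch_A^{-j}$ for $j\le2$. Put

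$$W=\{w\in H^1(\Omega): w_A=0\text{ for all }A\}.$$

A function $u$ is a histospline exactly when $\int\nabla u\cdot\nabla w=0$ for all $w\in W$. Thus $I-H$ is the orthogonal projection onto $W$ for the Dirichlet form. Equivalently, there are numbers $c_A$ with

$$\int_\Omega\nabla u\cdot\nabla w=\sum_Ac_A\int_Aw,\qquad w\in H^1(\Omega). \tag{2}$$

Taking $w=b_A$ gives

$$|c_A|\le Ch_A^{-1-d/2}\|\nabla u\|_{L^2(A)},\qquad |c_A|\le Ch_A^{-2}\|u\|_\infty. \tag{3}$$

Extend $u$ by reflections to a periodic function on $\mathbb R^d$. By (2) its Laplacian is bounded by $\max|c_A|$, so

$$\|\nabla u\|_\infty\le C\max|c_A|,\qquad |u(x)-u_{B(x,r)}|\le Cr^2\max|c_A|. \tag{4}$$

### 2.1. Lemma 1

*Let $\varphi$ have Lipschitz constant $L$. Then for all $x_0\in\overline\Omega$ and $R\ge1$,*

$$\int_{\Omega\cap B(x_0,Rh)}|\nabla H\varphi|^2\le C_R\,h^dL^2 .$$

**Proof.** We use the localization argument of [8], [9]. Put $u=H\varphi$, $e=u-\varphi$ and $\omega=\exp(-\varepsilon|x-x_0|/h)$, where $0<\varepsilon<1$. The function

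$$w=\omega e-\sum_A(\omega e)_Ab_A$$

belongs to $W$. Since $e_A=0$, we have $(\omega e)_A=((\omega-\omega_A)e)_A$. The Poincaré inequality therefore gives

$$\|\nabla w-\omega\nabla e\|_{L^2(A)}\le C\varepsilon\,\omega_A\|\nabla e\|_{L^2(A)}.$$

Now use $\int\nabla u\cdot\nabla w=0$. In the norm of $L^2(\omega\,dx)$ we obtain

$$\|\nabla u\|^2\le\|\nabla u\|\,\|\nabla\varphi\|+C\varepsilon\|\nabla u\|\,(\|\nabla u\|+\|\nabla\varphi\|).$$

For a small fixed $\varepsilon$ it follows that $\int\omega|\nabla u|^2\le CL^2\int\omega\le CL^2h^d$. ∎

### 2.2. Lemma 2

*Let $d=2$, let $u$ be a histospline, and let $\varphi$ have Lipschitz constant $L$. Suppose that $z=u-\varphi$ has $z_A\le0$ for all $A$. Let $\mathcal A$ be the set of cells meeting $\{z>0\}$. Then*

$$\sup z\le CN,\qquad N=hL+\Big(\sum_{A\in\mathcal A}\int_A|\nabla z|^2\Big)^{1/2}.$$

**Proof.** We apply the truncation method of De Giorgi and Stampacchia [15] with a measure that gives each cell mass one. Put

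$$d\nu=\sum_{A\in\mathcal A}|A|^{-1}1_A\,dx,\qquad V(t)=\nu\{z>t\}.$$

We may assume $N>0$. By the Poincaré inequality, $\int z_+^2\,d\nu\le CN^2$. Hence $V(t_0)\le1/2$ for some $t_0=CN$.

For $t\ge t_0$ the function $w=(z-t)_+$ vanishes on at least half of each cell. The planar Sobolev–Poincaré inequality gives $|A|^{-1}\int_Aw^4\le C\|\nabla w\|_{L^2(A)}^4$. Summing over the cells,

$$\|w\|_{L^4(\nu)}\le C\|\nabla w\|_2 .$$

By (3), $|c_A||A|\le CN$ for $A\in\mathcal A$. Also $|\{z>t\}|\le h^2V(t)$. Hence (2) yields

$$\|\nabla w\|_2^2=\sum_A c_A\int_Aw-\int\nabla\varphi\cdot\nabla w\le\big(CNV(t)^{3/4}+hLV(t)^{1/2}\big)\|\nabla w\|_2 .$$

It follows that

$$s^4V(t+s)\le CN^4V(t)^2,\qquad s>0.$$

Put $t_{j+1}=t_j+C_1N2^{-j/4}$ with $C_1$ large. Induction gives $V(t_j)\le2^{-j-1}$. Thus $z\le\lim t_j\le CN$. ∎

### 2.3. Lemma 3

Consider a finite tree with at least two vertices, distance $\rho$ and adjacency matrix $J$. For $R\ge1$, let $\|E\|_R$ be the largest row or column sum of the matrix $|E(\tau,\tau')|R^{\rho(\tau,\tau')}$. This norm is submultiplicative.

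*Let $\Lambda$ be diagonal with entries in $[q,\lambda]$, where $q>0$. Let $0<\beta\le\lambda$ and $t=\beta/(2\lambda)$. Suppose that $\Lambda-\beta J$ and $S=\Lambda-\beta J+E$ are symmetric and positive definite, and that $\|E\|_{1/t}<\min(q,\beta t/2)$. Then*

$$S^{-1}(\tau,\tau')\ge\lambda^{-1}t^{\rho(\tau,\tau')}.$$

**Proof.** A tree is bipartite, so both matrices $\Lambda\pm\beta J/2$ are positive definite. Hence the series

$$G=(\Lambda-\beta J/2)^{-1}=\sum_{j\ge0}(\beta\Lambda^{-1}J/2)^j\Lambda^{-1}$$

converges, and $G(\tau,\tau')\ge\lambda^{-1}t^{\rho(\tau,\tau')}$. The identity $G\Lambda=I+\beta GJ/2$ shows that $G(\tau,\tau')\ge tG(\tau,\tau'')$ whenever $\tau'$ and $\tau''$ are adjacent. So, with $P=\beta J/2-E$,

$$(GP)(\tau,\tau')\ge G(\tau,\tau')\big(\beta t/2-\|E\|_{1/t}\big)\ge0 .$$

Both $G^{-1}-P=S$ and $G^{-1}+P=\Lambda-E$ are positive definite, so $GP$ has spectral radius less than 1. Therefore $S^{-1}=\sum_{j\ge0}(GP)^jG\ge G$ entrywise. ∎

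### 2.4. Lemma 4

Let $d\ge3$, and let $\Phi$ be the Newton kernel, $-\Delta\Phi=\delta_0$. For a finite family $\mathcal Q$ of nonoverlapping polytopes there is a unique function

$$U=1-\sum_{Q\in\mathcal Q}\lambda_Q\,\Phi*1_Q$$

with zero integral over every $Q$. It has the least Dirichlet integral among functions with these integrals zero and with $U-1\in L^{2d/(d-2)}$. We call $U(0)$ the *gain* of $\mathcal Q$.

*There is a partition of $\mathbb R^d$ into finitely many simplicial cones $K$ with apex $0$ that has the following property. One can cut a simplex $\{x\in K:n_K\cdot x<1\}$ from each cone and divide it into four convex polytopes, one of them $\{x\in K:n_K\cdot x<\varepsilon\}$, so that the family of all these polytopes has gain of modulus greater than 2.*

**Proof.** Let $n_K$ be a unit vector in a narrow simplicial cone $K$. Write $x=\sum x_ik_i$, where the generators $k_i$ satisfy $n_K\cdot k_i=1$. Put $z=n_K\cdot x=\sum x_i$. Divide the frustum $\varepsilon<z<1$ into the three convex parts

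$$\{x_1>\varepsilon\},\qquad\{x_1<\varepsilon<x_1+x_2\},\qquad\{x_1+x_2<\varepsilon\}. \tag{5}$$

On the section $z=r$, the partial sums of the $x_i/r$ are distributed as $d-1$ uniform order statistics. The three parts therefore occupy the fractions $\mathsf P(Y=0)$, $\mathsf P(Y=1)$ and $\mathsf P(Y\ge2)$ of the section, where $Y$ is binomial with parameters $d-1$ and $\varepsilon/r$.

*The radial problem.* Let $r=|x|$ and $q_0=1_{\{r<\varepsilon\}}$. Define three functions supported on $\varepsilon<r<1$ by

$$q_1=1,\qquad q_2=\frac{\mathsf P(Y\ge1)}{(d-1)\varepsilon},\qquad q_3=\frac{\mathsf P(Y\ge2)}{\binom{d-1}2\varepsilon^2}.$$

They span the same space as the three fractions. On their support, $0\le q_j\le r^{1-j}$ and $q_j=r^{1-j}(1+O(\varepsilon/r))$.

Let $U^*=1-\sum_{j=0}^3\lambda_j\Phi*q_j$ satisfy $\int U^*q_j=0$ for $0\le j\le3$, and write $\lambda=(\lambda_1,\lambda_2,\lambda_3)$. By Newton's theorem, $1-\sum_{j\ge1}\lambda_j\Phi*q_j$ is constant on $r<\varepsilon$, with value

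$$\kappa=-\frac{\lambda_3}{d-2}\ln\frac1\varepsilon+O(1+|\lambda|).$$

On this ball $\Phi*q_0=\varepsilon^2/(2d-4)-r^2/(2d)$. The equation with $j=0$ thus gives

$$\lambda_0=\frac{(d^2-4)\kappa}{2\varepsilon^2},\qquad U^*(0)=-\frac{d-2}4\,\kappa .$$

The contribution of $\lambda_0$ to the other three equations is $O(|\kappa|\varepsilon^{d-2}\ln(1/\varepsilon))=o(1+|\lambda|)$. As $\varepsilon\to0$, therefore, $\lambda$ tends to the solution $\lambda^0$ of the corresponding system for the functions $1,r^{-1},r^{-2}$ on the unit ball. That system is nonsingular, since these functions are linearly independent and have finite energy.

We claim that $\lambda^0_3\ne0$. Otherwise the limiting function $U^*$ would be a polynomial in $r$ of degree at most two on the unit ball. It is orthogonal to all such polynomials with respect to $r^{d-3}dr$, so it would vanish there. Taking its Laplacian would give $\lambda^0=0$ and hence $U^*\equiv1$, a contradiction.

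Thus $U^*(0)=(\lambda_3^0/4+o(1))\ln(1/\varepsilon)$ is unbounded. Fix $\varepsilon$ with $|U^*(0)|>3$.

*Passage to narrow cones.* Take the cones over a triangulation of the surface of $[-1,1]^d$ whose simplices have diameter and inradius of order $\eta$. Let $U_\eta$ be the function $U$ for the resulting family $\mathcal Q$.

The radial function $U^*$ is Lipschitz, and $|x|=z(1+O(\eta^2))$ in each cone. The four radial equations therefore give $U^*_Q=O(\eta^2)$ for every $Q\in\mathcal Q$. Each $Q$ supports a smooth function with mean 1 and gradient $O(1/\eta)$, obtained from a fixed function in the coordinates $x_i$. Subtracting multiples of these functions from $U^*$ removes all the means. Hence

$$\|\nabla U_\eta\|_2\le\|\nabla U^*\|_2+O(\eta).$$

The indicator of the union of all parts of one type converges weakly to the corresponding radial fraction. So every weak limit of $U_\eta$ satisfies the four radial equations. Since $U^*$ is the unique minimizer under these equations, $U_\eta\to U^*$ in $L^2_{\rm loc}$.

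On $r<\varepsilon$ the function $\Delta U_\eta$ is constant along rays. The spherical means of $U_\eta$ therefore have the form $U_\eta(0)+a_\eta r^2$ there. It follows that $U_\eta(0)\to U^*(0)$, and any small $\eta$ proves the lemma. ∎

## 3. Main Results and Proofs

If $F$ has density $f$, then $\mathsf Ef_n=H_nf$. The first three theorems concern this function.

### 3.1. Theorem 1

1) *Let $d=2$. Then for every $\gamma$-regular partition, whenever the right-hand sides are finite,*

$$\|Hf\|_\infty\le\max_A|f_A|+C\|\nabla f\|_2, \tag{6}$$

$$\|Hf-f\|_\infty\le Ch\operatorname{Lip}(f). \tag{7}$$

*If $f\in C(\overline\Omega)\cap H^1(\Omega)$, then $Hf\to f$ uniformly as $h\to0$ with $\gamma$ fixed.*

2) *If $d=1$, or if $d$ is arbitrary and $h^d/v$ stays bounded, then $\|Hf\|_\infty\le C\max|f_A|$, and the same convergence holds for every $f\in C(\overline\Omega)$. In the second case $C$ also depends on the bound for $h^d/v$.*

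**Proof.** 1) Apply Lemma 2 to $\pm Hf$ with the constant $\varphi=\max|f_A|$. Since $\|\nabla Hf\|_2\le\|\nabla f\|_2$, this gives (6).

For (7), let $L=\operatorname{Lip}(f)$, and suppose that $Hf-f$ attains a positive maximum $a$ at $x_0$. For $R\ge3$ apply Lemma 2 with

$$\varphi(x)=f(x)+\frac{a}{\ln R}\ln^+\frac{|x-x_0|}h .$$

All cells of $\mathcal A$ lie within distance $(R+1)h$ of $x_0$. Lemma 1 gives

$$a\le C_RhL+\frac{Ca}{\sqrt{\ln R}}.$$

Choose $R$ large to absorb the last term, and repeat the argument for $-f$. This proves (7).

Smooth functions are dense in $C(\overline\Omega)\cap H^1(\Omega)$ for the sum of the two norms. So (6) and (7) imply the convergence.

2) For $d=1$ we recall the classical argument. The values $m_i$ of $Hf$ at the nodes $x_i$ satisfy

$$\theta_im_{i-1}+2m_i+(1-\theta_i)m_{i+1}=3\theta_if_{A_i}+3(1-\theta_i)f_{A_{i+1}},$$

where $\theta_i\in[0,1]$, with $\theta_i=0$ at the first node and $\theta_i=1$ at the last. Diagonal dominance gives $|m_i|\le3\max|f_A|$. It also bounds $|m_i-f(x_i)|$ by four times the modulus of continuity of $f$ at $h$. A quadratic on an interval is controlled by its end values and its mean, and both claims follow.

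Now let $h^d/v$ be bounded, and let $\varphi$ have Lipschitz constant $L$. Lemma 1 and (3) give $|c_A|\le CL/h$ for $H\varphi$. Lemma 1 and the Poincaré inequality bound the mean of $|H\varphi-\varphi|$ over each cell by $ChL$. By (4),

$$\|H\varphi-\varphi\|_\infty\le ChL.$$

The choice $\varphi=\sum f_Ab_A$ gives the bound for $Hf$. Approximation by Lipschitz functions then gives the convergence. ∎

### 3.2. Theorem 2

*Let $d=2$ and $0<\alpha<1$. There are a number $\gamma$, a sequence of $\gamma$-regular partitions into rectangles with $h_j\to0$, and a strictly positive density $f\in C^\alpha(\overline\Omega)$ such that $\|H_jf\|_{L^1}\to\infty$.*

**Proof.** We build a tree of rooms joined by thin rectangles, which we call wires. One wire joins a room to about $m^2$ rooms that are $m$ times smaller. The response to the data then grows by a factor of order $m$ in each generation.

*Step 1: a room.* For an integer $\ell\ge4$ put

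$$D=\big((0,1)\times(-\ell,\ell)\big)\cup\big((0,\ell)\times(1,2)\big).$$

Divide $D$ into

$$B_1=(0,1)\times(-\ell,0),\quad B_2=(0,1)\times(0,\ell),\quad B_3=(1,\ell)\times(1,2).$$

Let $\sigma$ and $\sigma'$ be length measure on $(0,1)\times\{0\}$ and on $\{1\}\times(1,2)$. Write $\langle\mu,\mu'\rangle=\iint G_D\,d\mu\,d\mu'$, where $G_D$ is the Dirichlet Green function of $D$.

The Gram matrix of $\sigma,\sigma',1_{B_1},1_{B_2},1_{B_3}$ is positive definite. Eliminating the last three entries leaves a positive definite Schur complement

$$\begin{pmatrix}p&b\\ b&q\end{pmatrix}.$$

We show that $b>0$ for large $\ell$. The number $\langle\sigma,\sigma'\rangle$ is positive and increases with $\ell$. The Green potential of area measure on $D$ is bounded uniformly in $\ell$, because $D$ is simply connected with bounded inradius. So $\langle\sigma,1_{B_j}\rangle$ and $\langle\sigma',1_{B_j}\rangle$ are bounded. Test functions supported in the separate $B_j$ show that the Gram matrix of the $1_{B_j}$ is at least $c\ell I$. Hence $b=\langle\sigma,\sigma'\rangle+O(1/\ell)$.

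Fix $\ell$ with $b>0$ and put $\lambda=p+q$. Then fix a multiple $m>\ell$ of 4 such that

$$\frac{b\,m^{1-\alpha}}{16\lambda}\ge2. \tag{8}$$

*Step 2: the tree.* Let $0<\delta<1/m$ be rational. Put $M=m^2/8$ and

$$T=(1,1+\delta)\times(1,\ell m),\qquad Z=(0,2\ell)\times(-\ell,\ell m),$$

$$S_i(x,y)=\Big(1+\delta+\frac ym,\ \ell+\frac{4\ell i+x}m\Big),\qquad 1\le i\le M.$$

The rectangles $S_iZ$ lie in $Z$ above $D$, separated by gaps of height $2\ell/m$. The wire $T$ meets $D$ in $(1,1+\delta)\times(1,2)$. It crosses $S_iD$ in the image of $(0,1)\times(-m\delta,0)$.

The words $\tau$ in $\{1,\dots,M\}$ of length at most $k$, where $k\ge1$, form a tree. Let $S_\tau$ be the corresponding compositions. To the vertex $\tau$ attach four cells: the wire $S_\tau T$, and what remains of the three sets $S_\tau B_j$ after the wires are removed. These cells are disjoint rectangles, and their side ratios are bounded independently of $k$. The interior $O$ of the union of their closures is a simply connected polygon.

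For a cell $A$ attached to $\tau$, define a measure $\mu_A$ in the coordinates given by $S_\tau^{-1}$. It is area measure on $A$, multiplied by $1/\delta$ if $A$ is the wire. Let $U_A$ be the Green potential of $\mu_A$ in $O$, and put

$$\Gamma(A,A')=\int U_A\,d\mu_{A'}.$$

We use throughout that planar Green functions are invariant under similarities.

Define a second Gram matrix $\Gamma^0$ by treating the rooms $S_\tau D$ as disconnected. A room cell is represented by $1_{B_j}$ in its room. A wire is represented by $\sigma'$ in its own room together with $\sigma/m$ in the room of each child. Measure the distance between cells by the distance between their vertices. We claim that for each fixed $R$,

$$\|\Gamma-\Gamma^0\|_R\to0\quad\text{as }\delta\to0,\text{ uniformly in }k. \tag{9}$$

*Step 3: proof of (9).* In this step constants may depend on $\ell$ and $m$, but not on $\delta$ or $k$. Work in the coordinates of the vertex of $A$.

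The measure $\mu_A$ is supported in $\overline Z$ and satisfies $\mu_A(B(x,r))\le Cr$. The unit disc centred at $(3\ell/2,\ell/2)$ lies outside $O$. Comparison with the Green function of its exterior gives $0\le U_A\le C$.

We use Beurling's estimate ([16], Chapter III) in the following form. Suppose that a continuum in the complement of $O$ comes within distance $s$ of $x$ and reaches $\partial B(x,r)$. Then the harmonic measure of that circle, seen from $x$ in $O\cap B(x,r)$, is at most $C\sqrt{s/r}$.

Consider points of $O$ that lie in no room and are within a bounded tree distance of $A$. Each is within $C\delta$ of $\partial O$. Apply the estimate with $r=\sqrt\delta$. The Green potential of $\mu_A$ in a disc of that radius is $O(r)$, so $U_A=O(\delta^{1/4})$ at these points.

By the maximum principle, in each nearby room $U_A$ differs by $O(\delta^{1/4})$ from the Green potential, in that room, of the restriction of $\mu_A$. The restricted measures converge weakly to those that define $\Gamma^0$. Their linear growth makes the logarithmic singularity uniformly integrable. Thus $\Gamma(A,A')-\Gamma^0(A,A')\to0$ uniformly over pairs at distance at most 1.

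Now let the distance be $j\ge2$, so that $\Gamma^0(A,A')=0$. At each of the $j-1$ intermediate vertices, the wire has a cross-section, in the middle of a gap, that separates $A$ from $A'$. Near it $O$ is a strip of relative width $\delta$, and $U_A$ is harmonic and vanishes on the sides. Beyond it, $U_A$ is at most its maximum on the cross-section. By Beurling's estimate, each successive cross-section reduces this maximum by a factor $C\sqrt\delta$. Hence

$$\Gamma(A,A')\le C(C\sqrt\delta)^{j-1}.$$

The tree has degree at most $M+1$, so (9) follows.

*Step 4: amplification.* Eliminate the room cells from both matrices. The Schur complement of $\Gamma^0$ is $\Lambda+\beta J$, where $\beta=b/m$. The diagonal matrix $\Lambda$ has the entry $q$ at the leaves and $q+p/8$ elsewhere.

The eliminated block of $\Gamma^0$ is block diagonal, with one fixed invertible block for each vertex. By (9) and submultiplicativity, the Schur complement of $\Gamma$ is $\Lambda+\beta J+E$, where $\|E\|_R\to0$ uniformly in $k$. Conjugation by the signs $(-1)^{|\tau|}$ changes $J$ to $-J$. We may therefore fix $\delta$ so that Lemma 3 applies for every $k$, with $t=b/(2\lambda m)$.

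Choose $\psi\in C_c^\infty(T)$ with $\int\psi\,d\mu_T=1$, and put

$$\varphi_k=m^{-\alpha k}\sum_{|\tau|=k}\psi\circ S_\tau^{-1}.$$

The summands have disjoint supports, so the $C^\alpha$ norms of the $\varphi_k$ are bounded.

Let $u_k$ minimize the Dirichlet integral in $H_0^1(O)$ among functions with the same cell means as $\varphi_k$. Then $u_k=\sum y_AU_A$, where $(\Gamma y)_A=\int\varphi_k\,d\mu_A$. The right-hand side is $m^{-\alpha k}$ for the $M^k$ wires of the last generation and zero for all other cells. By Lemma 3 and (8), the coefficient of the root wire satisfies

$$|y_T|\ge\lambda^{-1}(Mt\,m^{-\alpha})^k\ge\lambda^{-1}2^k.$$

Since $y_T=-\int u_k\Delta\psi$, we obtain $\|u_k\|_{L^1}\to\infty$.

*Step 5: completion to a partition.* Place a copy of $Z$ of diameter less than $1/j$ inside $\Omega$, using a rational scaling and translation that do not depend on $k$. For fixed $k$, divide $\Omega\setminus O$ into equal small squares, and refine these dyadically. All the resulting partitions are $\gamma$-regular, with $\gamma$ depending only on $\alpha$.

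Their spaces $W$ decrease to the space of functions in $H_0^1(O)$ with zero means on the cells of $O$. The orthogonal projections converge strongly, so $H\varphi_k\to u_k$ in $H^1$. Taking $k$ large and then the squares small gives a partition with $h_j\le1/j$ and

$$\|H_j\|_{C^\alpha\to L^1}\ge j.$$

By the Banach–Steinhaus theorem, $\|H_jf\|_{L^1}\to\infty$ along a subsequence for some $f\in C^\alpha$. The operators preserve constants, so we may add a constant to $f$ and normalize it to a strictly positive density. ∎

### 3.3. Theorem 3

*Let $d\ge3$. There is $\gamma=\gamma(d)$ with the following property. For every nonconstant $f\in C(\overline\Omega)$ and all $h_0,R>0$, some $\gamma$-regular partition with $h\le h_0$ satisfies $\|Hf-f\|_\infty>R$.*

**Proof.** Fix the cones and the family $\mathcal Q$ of Lemma 4, and let $\theta$ be its gain. Call $x_0\in\Omega$ a *star point* of a partition if the cells near $x_0$ coincide with a rotated copy of these cones with apex $x_0$.

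A *starting partition* is obtained as follows. Divide the cube into boxes with side ratios at most 2 and diameters at most $h_0$. Then divide each box by a rotated copy of the cones with apex at its centre. Any prescribed point of $\Omega$ can be one of the centres.

We shall refine such partitions in two ways. We cut a small tip from one cone by a plane whose normal is close to $n_K$, or we insert a small copy of $\mathcal Q$ at a star point. A cell loses a tip at most once, since afterwards it no longer touches the star point. Hence, if the tips are small enough, all these partitions are $\gamma$-regular for one $\gamma(d)$.

*Step 1: the effect of a refinement.* Fix a partition with a star point, which we take as the origin, and put $e=f-Hf$. Let $\mathcal N$ be the Neumann Green operator of $\Omega$, and let $\mathcal G=(I-H)\mathcal N$. Then $\mathcal G\mu\in W$ represents the functional $w\mapsto\int\mu w$ on $W$.

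For bounded $\mu$ supported near the origin we have, uniformly near the origin,

$$\mathcal G\mu=\Phi*\mu+O(\|\mu\|_{L^1}), \tag{10}$$

with a constant depending on the partition. Indeed, the Neumann kernel differs locally from $\Phi$ by a bounded function, and the finitely many cell means of $\mathcal N\mu$ are $O(\|\mu\|_{L^1})$.

If small new cells $Q$ are cut from the old ones, the new error is

$$e'=e-\sum_Q\lambda_Q\,\mathcal G1_Q,\qquad\text{where }\int_Qe'=0\text{ for each }Q. \tag{11}$$

This holds because $f-e'$ satisfies (2) for the refined partition and has the required means.

Take the new cells to be $sQ$, $Q\in\mathcal Q$, suitably rotated, and let $s\to0$. By (10) and the continuity of $e$,

$$\int_{sQ}\mathcal G1_{sQ'}=s^{d+2}\Big(\int_Q\Phi*1_{Q'}+o(1)\Big),\qquad \int_{sQ}e=s^d\big(|Q|e(0)+o(1)\big),$$

$$\mathcal G1_{sQ}(0)=s^2\big(\Phi*1_Q(0)+o(1)\big).$$

Hence $e'(0)\to\theta e(0)$. The origin remains a star point and $|\theta|>2$, so a nonzero error there can be doubled any number of times. It remains to find one nonzero error at a star point.

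*Step 2: a nonzero error.* Suppose that the error vanishes at the centres of the boxes for every starting partition, and still vanishes there after any one small tip is cut off. We show that $f$ is constant.

Take a centre as the origin. Let $K$ be one of its cones and $Q=\{x\in K:\xi\cdot x<t\}$, with $\xi$ in a small neighbourhood of $n_K$. By (10), there is $t_0>0$ such that $\mathcal G1_Q(0)>0$ for all these $\xi$ and all $0<t<t_0$. Since $e'(0)=e(0)=0$, formula (11) forces $\int_Qe=0$. Integrating in $t$, we get

$$\int_K\chi(\xi\cdot x)\,e(x)\,dx=0$$

for every smooth $\chi$ that vanishes on $[t_0/2,\infty)$.

Differentiate this identity repeatedly in $\xi$. Every such $\chi$ is a derivative, of any prescribed order, of another function of the same kind. Hence all moments of $\chi(\xi\cdot x)e(x)1_K(x)$ vanish. So $e=0$ near the origin in each cone, that is, $f=Hf$ near each centre.

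Consequently, near any point of $\Omega$ the distribution $\Delta f$ is a function that is constant on each cone. This holds for every rotation of the cones, so $\Delta f$ is locally constant. It is therefore constant on $\Omega$, and $f$ is real analytic.

For a starting partition, $e$ is now analytic inside each cell and vanishes near the apex of that cell. Thus $f=Hf$ everywhere, and (2) holds for $f$ with all $c_A$ equal. Taking $w=1$ shows that they are zero. Taking $w=f$ then shows that $f$ is constant, contrary to assumption. ∎

### 3.4. Theorem 4

*Let $d\ge1$, and let $F$ have a density $f\le B$. For every $\gamma$-regular partition and every $t>0$,*

$$\mathsf P\big(\|HF_n-Hf\|_\infty>t\big)\le Cv^{-2}\exp\Big(-\frac{c\,nv\,t^2}{B+t}\Big).$$

**Proof.** Put $r=\min h_A$, so that $cr^d\le v\le r^d$. We first show that

$$\|H\varphi\|_\infty\le Cv^{-1/2}\|\varphi\|_2. \tag{12}$$

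Comparing $u=H\varphi$ with $\sum\varphi_Ab_A$ gives $\|\nabla u\|_2\le Cr^{-1}\|\varphi\|_2$. Also $\max|\varphi_A|\le v^{-1/2}\|\varphi\|_2$. For $d\le2$, inequality (12) now follows from Theorem 1 applied to $u$.

For $d\ge3$, the Sobolev inequality gives $\|u\|_{2d/(d-2)}\le Cr^{-1}\|\varphi\|_2$. The mean of $|u|$ over a ball of radius $r$ is therefore at most $Cr^{-d/2}\|\varphi\|_2$. By (3), the quantity $r^2\max|c_A|$ has the same bound. So (4) proves (12).

Write $H\varphi(x)=\int\mathcal K(x,y)\varphi(y)\,dy$, where $\mathcal K(x,\cdot)$ is constant on cells. By (12),

$$\int\mathcal K(x,y)^2dy\le C/v,\qquad\text{and hence}\qquad|\mathcal K(x,y)|\le C/v.$$

Bernstein's inequality for $n^{-1}\sum\mathcal K(x,X_i)$ gives the stated exponential bound at each fixed $x$.

By (3) and (4), every histospline satisfies $\|\nabla u\|_\infty\le Cr^{-2}\|u\|_\infty$. Its uniform norm is thus at most twice its largest modulus on a fixed grid of $Cv^{-2}$ points. A union bound over this grid finishes the proof. ∎

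### 3.5. Theorem 5

*Let $F$ be any distribution on $[0,1]^d$.*

1) *For a given admissible sequence, $\|f_n-g\|_\infty\to0$ with probability 1 if and only if $g$ is a continuous density of $F$ and $\|H_ng-g\|_\infty\to0$. The last condition may be omitted if $d=1$ or if $h_n^d/v_n$ is bounded.*

2) *Let $d=2$. If $F$ has a continuous density $f\in H^1(\Omega)$, then $\|f_n-f\|_\infty\to0$ with probability 1 for every admissible sequence. For each $0<\alpha<1$ there are a strictly positive density $f\in C^\alpha$ and an admissible sequence of partitions into rectangles for which $\|f_n-f\|_{L^1}\to\infty$ with probability 1.*

3) *Let $d\ge3$. The estimate converges uniformly with probability 1 for every admissible sequence if and only if $F$ is the uniform distribution. For any other continuous density $f$, some admissible sequence gives $\|f_n-f\|_\infty\to\infty$ with probability 1.*

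Here $\|\cdot\|_\infty$ is the supremum over $\overline\Omega$.

**Proof.** *Sufficiency.* If $F$ has a bounded density $f$, then (1), Theorem 4 and the Borel–Cantelli lemma give

$$\|f_n-H_nf\|_\infty\to0\quad\text{with probability 1.} \tag{13}$$

Together with Theorem 1 and the identity $H_n1=1$, this proves all the convergence statements.

*Necessity.* Take a sample sequence for which $F_n\to F$ weakly and $f_n$ converges uniformly to some $g$. The function $g$ is continuous, because each $f_n$ is. The measures $f_n\,dx$ and $F_n$ have equal masses in each cell. So for every Lipschitz $\varphi$,

$$\Big|\int\varphi f_n\,dx-\int\varphi\,dF_n\Big|\le h_n\operatorname{Lip}(\varphi)\,(\|f_n\|_\infty+1)\to0 .$$

Hence $g$ is a density of $F$, and (13) gives $\|H_ng-g\|_\infty\to0$. This proves part 1.

Theorems 2 and 3 supply partitions $\mathcal P^{(j)}$, with a common $\gamma$ and with diameters tending to zero, along which the bias diverges in the stated norms. Put $\mathcal P_n=\mathcal P^{(j(n))}$, where $j(n)\to\infty$ so slowly that $v_n\ge n^{-1/2}$ for large $n$. This sequence is admissible. By (13), the estimate diverges together with its bias. This completes parts 2 and 3. ∎

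**Remark.** Tobler's method also imposes $u\ge0$. Suppose that $f$ is continuous and strictly positive, and that either version of the estimate converges uniformly to $f$. Then that version is eventually bounded away from zero, so the two minimizers coincide. For such densities, therefore, the constrained estimate is strongly uniformly consistent in exactly the same cases as $f_n$.

## References

[1] Muminov, M.S. and Soatov, K.S. (2016) Strong Consistency of the Spline-Estimation of Probabilities Density in Uniform Metric. *Open Journal of Statistics*, **6**, 373-379.

[2] Nadaraya, E.A. (1965) On Non-Parametric Estimates of Density Functions and Regression Curves. *Theory of Probability and Its Applications*, **10**, 186-190.

[3] Schuster, E.F. (1969) Estimation of a Probability Density Function and Its Derivatives. *Annals of Mathematical Statistics*, **40**, 1187-1195.

[4] Sharma, A. and Meir, A. (1966) Degree of Approximation of Spline Interpolation. *Journal of Mathematics and Mechanics*, **15**, 759-767.

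[5] Boneva, L.I., Kendall, D. and Stefanov, I. (1971) Spline Transformations: Three New Diagnostic Aids for the Statistical Data-Analyst. *Journal of the Royal Statistical Society, Series B*, **33**, 1-70.

[6] Tobler, W.R. (1979) Smooth Pycnophylactic Interpolation for Geographical Regions. *Journal of the American Statistical Association*, **74**, 519-530.

[7] Dyn, N. and Wahba, G. (1982) On the Estimation of Functions of Several Variables from Aggregated Data. *SIAM Journal on Mathematical Analysis*, **13**, 134-152.

[8] Målqvist, A. and Peterseim, D. (2014) Localization of Elliptic Multiscale Problems. *Mathematics of Computation*, **83**, 2583-2603.

[9] Owhadi, H. (2017) Multigrid with Rough Coefficients and Multiresolution Operator Decomposition from Hierarchical Information Games. *SIAM Review*, **59**, 99-149.

[10] Bruni Bruno, L., Cappellazzo, G., Erb, W. and Karimnejad Esfahani, M. (2026) Scattered Data Histopolation in Averaging Kernel Hilbert Spaces. arXiv:2601.07967.

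[11] Shadrin, A.Yu. (2001) The $L_\infty$-Norm of the $L_2$-Spline Projector Is Bounded Independently of the Knot Sequence: A Proof of de Boor's Conjecture. *Acta Mathematica*, **187**, 59-137.

[12] Shadrin, A.Yu. (1997) On a Problem of C. de Boor for Multivariate $D^m$-Splines. *Proceedings of the Steklov Institute of Mathematics*, **219**, 413-446.

[13] Oswald, P. (2008) A Counterexample Concerning the $L_2$-Projector onto Linear Spline Spaces. *Mathematics of Computation*, **77**, 221-226.

[14] De Giorgi, E. (1968) Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. *Bollettino dell'Unione Matematica Italiana* (4), **1**, 135-137.

[15] Stampacchia, G. (1965) Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Annales de l'Institut Fourier*, **15**, 189-257.

[16] Garnett, J.B. and Marshall, D.E. (2005) Harmonic Measure. Cambridge University Press, Cambridge.
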